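# Sharp Asymptotic Speed Limits for Changing the Orbit of a Small Space Manipulator by Joint Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orbital models of spacecraft-manipulator systems usually prescribe a Keplerian orbit, although moving the arm changes the gravitational force on the system. This article determines how fast the joints alone can change the orbit, with sharp constants, as the ratio $\varepsilon$ of system size to orbit size tends to zero. The bounds hold for arbitrary joint rates. They are approached, with joint rates independent of $\varepsilon$, by every manipulator that has a non-spherical inertia and can reorient itself by cyclic joint motion.

Around a point-mass planet, with spin negligible against the orbital angular momentum, the attainable orbit histories converge to the solutions of an explicit planar differential inclusion. This gives the minimum transfer time, of order $\varepsilon^{-2}$. The minimum escape time is of order $\varepsilon^{-3}$, with a constant containing $\zeta(3/2)$. For spin rates $o(\varepsilon^{-1/2})$, we also find how long a prescribed eccentric orbit is guaranteed to stay accurate to a body length.

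Around a slightly oblate planet, we find the minimum time to raise an inclined, non-polar circular orbit through near-circular orbits. Its leading term does not depend on the oblateness $J_2$, provided a spin of order $1/J_2$ may be stored.

**Keywords:** Space Robotics; Orbit–Attitude Coupling; Propellant-Free Maneuvers; Time-Optimal Control; Geometric Mechanics

## 1. Introduction

A servicing robot may move its arm for months without firing a thruster. Models for such operations separate the orbit from the multibody motion. The Lagrange–Poincaré–Kepler Equations (LPKE) of Monazzah Moghaddam and Chhabra [1] place the system on a closed-form Keplerian orbit, which is assumed undisturbed and of constant angular momentum. Recent simulators apply differential gravity about a separately propagated reference orbit [2]. In the exact dynamics, however, the orbit responds to the arm. The largest possible response determines both how long a prescribed orbit can be trusted and what a spacecraft can achieve without propellant.

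The idea of propulsion by changing shape goes back at least to Beletsky's pulsating dumbbell [3]. It was developed for tethers by Martinez-Sanchez and Gavit [4] and by Landis and Hrach [5]. Breakwell and Gearhart [6] proposed tether pumping to boost an orbit around an oblate planet. Control of an orbit through attitude and shape inputs was studied in [7, 8].

The closest work is that of Harte and Gaffney [9], who treat the quadrupole moment of a body as a free control. To first order in that moment, they optimize the change of eccentricity among *torque-free* strategies, and formally count the revolutions needed to escape. They also suggest that an axisymmetric field might allow inclination changes without spin-up. The instantaneous constraints on quadrupolar forces and torques are classified in [10].

These works analyze particular mechanisms or restricted strategies, or they address feasibility alone. To our knowledge, the minimum maneuver time over all internal motions has not been determined. It is not the torque-free time, because a spacecraft can borrow angular momentum from its orbit and return it later. Nor is the quadrupole moment of a manipulator a free control, since the attitude is unactuated and the spin must be managed for about $\varepsilon^{-2}$ revolutions.

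This article makes three contributions, all for the exact Newtonian equations as $\varepsilon\to0$. The constructions require Assumption 1, which is generic for arms with two non-parallel axes.

1. **We identify all slow orbit histories that joint motion can produce around a point-mass planet, when the spin is negligible against the orbital angular momentum** (Theorem 1). This yields the minimum transfer time. For spin rates $o(\varepsilon^{-1/2})$ it also yields the sharp validity horizon of a prescribed eccentric orbit (Corollary 1).

2. **We find the minimum escape time in the same setting** (Theorem 2). It is asymptotic to $2\pi\zeta(3/2)(2\kappa)^{-3/2}\varepsilon^{-3}$, where $\kappa$ is an explicit integral of the principal moments of inertia.

3. **We find the minimum time to raise an inclined, non-polar circular orbit around a slightly oblate planet, among near-circular transfers** (Theorem 3). The rate is the smaller of a torque limit and a spin limit, both explicit. Around a spherical planet this maneuver is impossible with bounded spin.

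The proofs use three established ideas: averaging of fast-oscillating control systems [11], relaxation by rapid switching, and reorientation through the holonomy of the mechanical connection [12].

Section 2 sets up the model, and Section 3 analyzes a single revolution. Section 4 states the speed limits, Section 5 evaluates their constants, and Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries of Orbit–Attitude–Arm Motion

The system is a base spacecraft carrying a serial chain of rigid links with revolute joints. The joint vector $q$ ranges over a product $\mathcal M$ of compact intervals and circles. We choose units in which the total mass, the planet's gravitational parameter and a reference orbital length equal one.

A fixed design is scaled by $\varepsilon$, so its material points lie at $\mathbf r+\varepsilon R\mathbf y(q)$. Here $\mathbf r$ is the center of mass, $R\in\mathbf{SO}(3)$ is the base attitude, and $\int\mathbf y\,dm=0$. The locked inertia $I(q)$ and the mechanical connection $\mathcal A(q)$ are

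$$I=\int(|\mathbf y|^2\,\mathrm{Id}-\mathbf y\mathbf y^T)\,dm>0,\qquad \mathcal A\dot q=I^{-1}\int\mathbf y\times\dot{\mathbf y}\,dm .$$

The planet has the potential

$$\Phi_j(\mathbf r)=-\frac1r+j\,\frac{3z^2-r^2}{2r^5},\qquad r=|\mathbf r|,\quad z=\mathbf r\cdot\hat z,$$

where $j$ is $J_2$ times the squared equatorial radius. The planet's surface is not imposed as a constraint. If $\varepsilon^2\mathbf s$ denotes the angular momentum about the center of mass, the exact equations are

$$\begin{aligned}
\ddot{\mathbf r}&=-\int\nabla\Phi_j(\mathbf r+\varepsilon R\mathbf y)\,dm,\\
\dot{\mathbf s}&=-\varepsilon^{-1}\int R\mathbf y\times\nabla\Phi_j(\mathbf r+\varepsilon R\mathbf y)\,dm,\\
R^T\dot R&=\big(I^{-1}R^T\mathbf s-\mathcal A\dot q\big)^{\sim}.
\end{aligned}\tag{1}$$

The tilde gives the skew-symmetric matrix of a vector. We call $\mathbf s$ the *spin*. With $\mathbf L=\mathbf r\times\dot{\mathbf r}$, the vector $\mathbf L+\varepsilon^2\mathbf s$ is conserved when $j=0$, and its $z$-component is conserved for every $j$.

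The control is a $C^2$ curve $q(t)$ in $\mathcal M$. It has *rate bound* $\Lambda$ if $|\dot q|+|\ddot q|\le\Lambda$. Every such curve is produced by joint torques, which are read off from the Euler–Lagrange equation for $q$. For bounded $\mathbf s$ and $\Lambda$, these torques have the natural size $O(\varepsilon^2)$.

Let $I_1\le I_2\le I_3$ be the eigenvalues of $I(q)$ and $\bar I$ their mean. We define the quadrupole moment, its convex hull and the largest inertia difference:

$$Q=R(\bar I\,\mathrm{Id}-I)R^T,\qquad K=\operatorname{conv}\{Q(R,q)\},\qquad \Delta=\max_q(I_3-I_1).$$

Averaging over $R$ shows that $0\in K$. For orthonormal vectors $\hat a,\hat b$, the maximum of $\alpha\,\hat a\cdot Q\hat a+\beta\,\hat a\cdot Q\hat b$ over $K$ is

$$\sigma(\alpha,\beta)=\tfrac12\max_{q\in\mathcal M}\Big[\alpha(I_2-\bar I)+\sqrt{\alpha^2+\beta^2}\,(I_3-I_1)\Big].\tag{2}$$

Indeed, the functional is $\operatorname{tr}(BQ)$ for a symmetric $B$ with eigenvalues $\frac12(\alpha\pm\sqrt{\alpha^2+\beta^2})$ and $0$. Its maximum over rotations pairs the eigenvalues of $B$ and $Q$ in order. Since $|I_2-\bar I|\le(I_3-I_1)/3$, we have $\sigma\ge\frac13\Delta\sqrt{\alpha^2+\beta^2}$.

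**Assumption 1.** We have $\Delta>0$. Moreover, with $\mathbf s\equiv0$ in the last equation of (1), any configuration $(R,q)$ can be steered to any other by a piecewise smooth joint path.

**Lemma 1.** *Suppose two joint axes are non-parallel at some interior point of $\mathcal M$. Then Assumption 1 holds for all inertial parameters of the bodies outside a proper algebraic subset.*

*Proof.* See Appendix A. ∎

## 3. Orbital Motion Under Joint Actuation

### 3.1. Osculating Elements

Let $\ell=|\mathbf L|$, and let $(\hat r,\hat t,\hat n)$ be the radial, transverse and normal frame. We write $Q_{rt}=\hat r\cdot Q\hat t$, and similarly for the other components. The eccentricity vector is $\mathbf e=\dot{\mathbf r}\times\mathbf L-\hat r$, with norm $e$. The swept angle $\theta$ is defined by $\dot\theta=\ell/r^2$. Put $u=1+\mathbf e\cdot\hat r$ and $w=-\mathbf e\cdot\hat t$, and define

$$\begin{aligned}
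\mathcal FQ&=6u^2Q_{rt}\,\hat r+\big(\tfrac92u^2Q_{rr}-3uwQ_{rt}\big)\hat t,\\
\mathcal TQ&=-3u\,(Q_{rt}\,\hat n-Q_{rn}\,\hat t).
\end{aligned}\tag{3}$$

**Lemma 2.** *Let $\ell$ range over a compact subset of $(0,\infty)$ and let $e\le2$. Uniformly over all joint motions,*

$$\ddot{\mathbf r}=-\nabla\Phi_j+\varepsilon^2\big[\mathbf f+O((j+\varepsilon)r^{-5})\big],\qquad \dot{\mathbf s}=-\mathbf r\times\mathbf f+O((j+\varepsilon)r^{-4}),\tag{4}$$

*where $\mathbf f=r^{-4}\big(-\frac92Q_{rr}\hat r+3Q_{rt}\hat t+3Q_{rn}\hat n\big)$. For $j=0$,*

$$\frac{d\mathbf e}{d\theta}=\frac{\varepsilon^2}{\ell^4}\big(\mathcal FQ-3uwQ_{rn}\hat n\big)+O(\varepsilon^3),\qquad \frac{d\mathbf s}{d\theta}=\frac{\mathcal TQ}{\ell^3}+O(\varepsilon).\tag{5}$$

*Proof.* See Appendix B. ∎

### 3.2. Increments over One Revolution

Let $x$ lie in the closed unit disc of the plane $z=0$. Evaluate (3) with $\mathbf e=x$, $\hat n=\hat z$ and $\hat r=(\cos\varphi,\sin\varphi,0)$, and set

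$$\mathcal W(x)=\Big\{\int_0^{2\pi}\big(\mathcal FQ(\varphi),\mathcal TQ(\varphi)\big)\,d\varphi\ :\ Q(\cdot)\in K\text{ measurable}\Big\}\subset\mathbb R^2\times\mathbb R^3.$$

For $|x|<1$, the averaged velocities that leave no net spin form the set

$$\mathcal V(x)=\frac{\{\xi:(\xi,0)\in\mathcal W(x)\}}{P(|x|)},\qquad P(e)=\frac{2\pi}{(1-e^2)^{3/2}}.$$

**Lemma 3.** *Let $\Delta>0$. The sets $\mathcal W(x)$ are compact and convex, depend on $x$ in a Lipschitz manner, and contain a ball about the origin of a fixed radius $\rho>0$. The support function of $\mathcal V(x)$ is*

$$\max_{\xi\in\mathcal V(x)}p\cdot\xi=\frac1{P(|x|)}\min_{\lambda\in\mathbb R}\int_0^{2\pi}\sigma\Big(\tfrac92u^2\,p\cdot\hat t,\ 6u^2\,p\cdot\hat r-3uw\,p\cdot\hat t-3\lambda u\Big)d\varphi.\tag{6}$$

*At $|x|=e$, the largest outward and inward radial speeds are equal. Their value is the positive continuous function*

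$$c(e)=\frac1{P(e)}\min_\lambda\int_0^{2\pi}\sigma\Big(-\tfrac92u^2\sin f,\ 3u(2u\cos f+e\sin^2f-\lambda)\Big)df,\qquad u=1+e\cos f.\tag{7}$$

*Proof.* See Appendix B. ∎

The next lemma shows that the joints can imitate any quadrupole history in $K$. Its bound does not depend on the orbital period.

**Lemma 4.** *Let Assumption 1 hold, and fix $S,C_1,\eta>0$. There is a $\Lambda$ with the following property. Let $Q^*$ be a measurable $K$-valued function of $\theta$ on an interval of length at most $3\pi$. Suppose that, whatever the joints do on this interval, $|\mathbf s|\le S$, $\dot\theta\le C_1$ and $|\ddot\theta|\le C_1\dot\theta$. Then a joint motion with rate bound $\Lambda$ achieves*

$$\Big|\int(Q-Q^*)\,d\theta\Big|\le\eta$$

*on every subinterval. Starting with the joints at rest, consecutive intervals can be treated in succession with the same $\Lambda$.*

*Proof.* See Appendix C. ∎

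**Definition 1.** Let $j=0$. Consider initial states with $\mathbf L(0)=\hat z$, $\mathbf e(0)=x_0$, $|x_0|<1$, joints at rest, and $\mathbf s(0)$ independent of $\varepsilon$. The attitude, shape and orbital phase are arbitrary. A family of motions indexed by $\varepsilon$ is *admissible* if $|\mathbf s|\le S_\varepsilon$ and $\varepsilon^2S_\varepsilon\to0$. We write $x(t)$ for the projection of $\mathbf e(t)$ onto the plane $z=0$.

Admissibility places no limit on joint rates or torques. Violating it requires internal speeds of order $\varepsilon^{-1}$ times the orbital speed. Admissible motions have $\mathbf L=\hat z+o(1)$, so $x$ determines the orbit to leading order.

A *revolution* is a time interval over which $\theta$ grows by $2\pi$, or by $2\pi+o(1)$. A prime marks a value at its end.

**Lemma 5.** *Consider a completed revolution of an admissible motion that starts with $|x|\le1$.*

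1. *The increment $\big((x'-x)/\varepsilon^2,\ \mathbf s'-\mathbf s\big)$ lies within $o(1)$ of $\mathcal W(x)$. If $|x|$ is bounded away from $1$, the duration is $P(|x|)+o(1)$. Both errors are uniform.*
2. *Let Assumption 1 hold and fix $S,\eta>0$. There is a $\Lambda$ such that, for small $\varepsilon$ and starting spin at most $S$, any element of $\mathcal W(x)$ can be produced as this increment, with error at most $\eta$ and rate bound $\Lambda$.*

*Proof.* See Appendix C. ∎

## 4. Speed Limits of Propellant-Free Maneuvers

### 4.1. Transfer Between Keplerian Orbits

In the slow time $\tau=\varepsilon^2t$, consider absolutely continuous solutions of

$$\frac{dx}{d\tau}\in\mathcal V(x),\qquad|x|<1.\tag{8}$$

Let $T(x_0,x_1)$ be the infimum of the times in which (8) joins $x_0$ to $x_1$. It is finite by Lemma 3.

**Theorem 1 (Attainable orbit histories and minimum transfer time).** *Let Assumption 1 hold, in the setting of Definition 1.*

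1. *Along any admissible family, the curves $\tau\mapsto x(\tau/\varepsilon^2)$ have a uniformly convergent subsequence on each bounded interval. Every limit solves (8).*
2. *There is an $S_0$, depending only on the manipulator and $\mathbf s(0)$, with the following property. For each solution $y:[0,T]\to\mathbb R^2$ of (8) from $x_0$ and each $\gamma\in(0,1)$, there are $\Lambda$ and $C$ such that, for all small $\varepsilon$, some motion with rate bound $\Lambda$ satisfies*
$$|\mathbf s(t)|\le S_0,\qquad\big|x(t)-y\big((1-\gamma)\varepsilon^2t\big)\big|\le C\varepsilon^2\qquad\text{for }0\le(1-\gamma)\varepsilon^2t\le T.$$
3. *Every admissible family that reaches $x_1+o(1)$, where $|x_1|<1$, takes time at least $(T(x_0,x_1)-o(1))\varepsilon^{-2}$. For each $\gamma>0$, the point $x_1+O(\varepsilon^2)$ can be reached within time $(T(x_0,x_1)+\gamma)\varepsilon^{-2}$, with spin and rate bounds independent of $\varepsilon$. If only the final eccentricity $e_1<1$ is prescribed, the constant is*
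$$\Big|\int_{|x_0|}^{e_1}\frac{de}{c(e)}\Big|.$$

*Proof.* See Appendix D. ∎

**Remark 1.** A fixed spin budget $S_0$ is as good, to leading order, as any budget $o(\varepsilon^{-2})$. The design of the arm enters only through the principal moments in (2). The tolerance $O(\varepsilon^2)$ is the size of the ordinary short-period oscillation of the osculating elements.

**Corollary 1 (Validity horizon of a prescribed orbit).** *In Theorem 1, let $e_0=|x_0|>0$ and $S_0\le S_\varepsilon=o(\varepsilon^{-1/2})$. Let $\mathbf r_K(t)$ be the Keplerian motion with the same initial position and velocity, and fix $d>0$. The infimum of the times at which some joint motion with $|\mathbf s|\le S_\varepsilon$ achieves $|\mathbf r-\mathbf r_K|\ge d\varepsilon$ is*

$$(1+o(1))\sqrt{\frac{2d(1-e_0)}{3e_0\,c(e_0)}}\ \varepsilon^{-1/2}.$$

*Proof.* See Appendix D. ∎

Up to this time, the Keplerian position prescribed in a model such as the LPKE is accurate to $d$ body lengths, whatever the arm does within the spin bound. No longer guarantee is possible.

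### 4.2. Escape

Near escape the orbital period diverges, and (8) no longer gives the elapsed time. Let $t_{\rm esc}$ be the first time at which $e=1$, and put

$$\kappa=\int_{-\pi}^{\pi}\sigma\big(-\tfrac92u^2\sin f,\ 3u^3\big)\,df,\quad u=1+\cos f,\qquad T_{\rm esc}=\frac{2\pi\,\zeta(3/2)}{(2\kappa)^{3/2}}.\tag{9}$$

**Theorem 2 (Minimum escape time).** *Let Assumption 1 hold, in the setting of Definition 1. Every admissible family satisfies*

$$\liminf_{\varepsilon\to0}\varepsilon^3t_{\rm esc}\ge T_{\rm esc}.$$

*For each $\gamma>0$ there are spin and rate bounds, independent of $\varepsilon$, under which some motion satisfies $\varepsilon^3t_{\rm esc}\le T_{\rm esc}+\gamma$ and $r(t)\to\infty$, for all small $\varepsilon$.*

*Proof.* See Appendix E. ∎

**Remark 2.** One near-parabolic periapsis passage adds at most about $\kappa\varepsilon^2$ to the energy. The $k$-th orbit before escape therefore has binding energy at most about $k\kappa\varepsilon^2$. Summing the periods of these orbits gives $\zeta(3/2)$. No multiplier $\lambda$ appears in (9), because the spin gained in the last revolutions need not be returned.

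### 4.3. Orbit Raising Around an Oblate Planet

For $j=0$ and bounded spin, $\ell$ changes only by $O(\varepsilon^2)$, so a circular orbit cannot be raised. For $j>0$, define

$$G=\big(-|\dot{\mathbf r}|^2-2\Phi_j(\mathbf r)\big)^{-1/2},\qquad H=\mathbf L\cdot\hat z.$$

A near-circular orbit has radius close to $G^2$ and inclination close to $i=\arccos(H/G)$. At an ascending node, let $\hat k=\hat r$, and let $x$ now denote the components of $\mathbf e$ along $\hat k$ and $\hat n\times\hat k$.

**Lemma 6.** *Let $(G,H)$ range over a compact subset of $\{|H|<G\}$. For small $j$ and $|x|$, the variables $(G,H,x)$ are coordinates for states at the ascending node, modulo rotations about $\hat z$. The return map of a point mass preserves $G$ and $H$, and its derivative in $x$ is $\mathrm{Id}+O(j)$. It has a fixed point $x_*(G,H)$ that is $O(j)$ in $C^1$. For $x=O(j)$, the node advances in one revolution by*

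$$\varpi+O(j^2),\qquad \varpi=-3\pi jG^{-4}\cos i.$$

*Proof.* See Appendix F. ∎

We call the orbits through $x_*$ *circular*. Fix $0<|H_0|<G_0<G_1$ and a spin budget $\Sigma>0$. With $\cos i=H_0/G$, define

$$g(i)=\min_{\lambda\in\mathbb R}\frac1{2\pi}\int_0^{2\pi}\sqrt{(1-\lambda\cos i)^2+\lambda^2\sin^2i\,\cos^2\theta}\ d\theta,\tag{10}$$

$$b(G)=\frac32\min\Big\{\frac{\Delta\,g(i)}{G^6},\ \frac{\Sigma\sin i\,|\cos i|}{G^7}\Big\},\qquad T_J=\int_{G_0}^{G_1}\frac{dG}{b(G)}.\tag{11}$$

**Theorem 3 (Minimum orbit-raising time).** *Let Assumption 1 hold. For every $\gamma\in(0,1)$ there are $j_0,e_{\max},C>0$ such that the following holds for $0<j<j_0$ and $0<\varepsilon<\varepsilon_0(j,\gamma)$.*

1. *Every motion that starts with $(G,H)=(G_0,H_0)$, keeps $e\le e_{\max}$ and $|\mathbf s|\le\Sigma/j$, and reaches $G=G_1$, takes time at least $(1-\gamma)T_J\,\varepsilon^{-2}$.*
2. *Start at the ascending node of the circular orbit $(G_0,H_0)$, with zero spin and the joints at rest. Some motion with $e\le Cj$ and $|\mathbf s|\le\Sigma/j$ reaches $G=G_1$ and returns the spin to $|\mathbf s|\le Cj$, within time $(1+\gamma)T_J\,\varepsilon^{-2}$. It ends within $O(\varepsilon^2/j^2)$ of a circular orbit $(G_1,H_0)$. Its rate bound depends on $j$ and $\gamma$, but not on $\varepsilon$.*

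*Proof.* See Appendix F. ∎

**Remark 3.** The constant $T_J$ does not contain $j$. The maneuver stores spin along the line of nodes. As the node precesses, the gravity-gradient torque must turn this spin with it, and the reaction torque raises the orbit. Weaker oblateness requires more stored spin, but sets no other limit on the leading-order rate. A related torque balance occurs passively in dissipative Cassini states [13].

**Remark 4.** The lower bounds on time in Theorems 1–3 use only (4), the conservation laws, and $Q\in K$. They therefore also apply to tethers and other deformable bodies of size $O(\varepsilon)$ whose quadrupole moment stays in $K$.

## 5. Numerical Evaluation

The numbers in this section come from evaluating the formulas above, not from simulation.

Suppose one shape simultaneously maximizes $\bar I-I_1$ and $I_3-\bar I$. That shape attains the maximum in (2) for all $(\alpha,\beta)$. The term linear in $\alpha$ then integrates to zero in (7) and (9). At $e=0$, symmetry and convexity give $\lambda=0$. We obtain

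$$P(0)c(0)=12\Delta\int_0^{\pi/2}\sqrt{1-\tfrac7{16}\sin^2f}\ df,\qquad\kappa=48\Delta\int_0^1(1-s^2)^2\sqrt{1+\tfrac54s^2}\ ds.$$

The optimal torque-free gain of eccentricity per revolution is $3(3+e^2)\Delta\varepsilon^2$ [9]. The table compares the two.

| Quantity, in units of $\Delta\varepsilon^2$ | Torque-free optimum | Optimum over admissible motions | Ratio |
|---|---|---|---|
| Sustained eccentricity gain per revolution at $e=0$ | 9 | 16.58 | 1.84 |
| Energy gain in one passage at $e=1$ | 12 | 27.70 | 2.31 |

The escape constant is $T_{\rm esc}\approx0.0398\,\Delta^{-3/2}$.

Now let $I_3-I_1$ per unit mass be $100\ \mathrm m^2$. On an Earth orbit with $e_0=0.2$ and periapsis radius $7000$ km, quadrature gives $P(e_0)c(e_0)\approx16.6\,\Delta$. The leading term in Corollary 1 says that the arm needs about 140 revolutions to move the center of mass 10 m from its Keplerian prediction.

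For orbit raising, the Minkowski and Cauchy–Schwarz inequalities applied to (10) give

$$\frac{2\sin i}{\sqrt{\pi^2\cos^2i+4\sin^2i}}\le g(i)\le\frac{\sin i}{\sqrt{1+\cos^2i}}.$$

At radius $7000$ km and $i=60^\circ$, the same spacecraft gains at most about $0.2$ mm of radius per revolution. Reaching this rate requires the angular momentum of the inertia $I_3-I_1$ turning at about $2$ rad/s. For spacecraft of ordinary size, the results are thus mainly guarantees on modeling error. The rates grow with the square of the size.

## 6. Conclusion

For a small manipulator that satisfies Assumption 1, we obtained sharp leading-order times for three propellant-free maneuvers under the stated spin bounds: transfer between Keplerian orbits, escape, and near-circular orbit raising around a slightly oblate planet. The first also gives the time for which a prescribed eccentric orbit is reliable to a body length.

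The rate bound $\Lambda$ is independent of $\varepsilon$ but may grow as the optimum is approached. We have not determined the optimum for a given $\Lambda$, nor whether strongly eccentric transfers can be faster than those in Theorem 3. Drag, radiation pressure and third bodies are outside the model.

## Appendix A. Proof of Lemma 1

Let joints $i<k$ have non-parallel axes $\mathbf w_i,\mathbf w_k$ at the interior shape $q^\circ$. Zero-spin motions are generated by the fields $X_a=(\partial_a,-\mathcal A_a)$, which are left-invariant in $R$. The brackets $[X_i,X_k]$ and $[X_i,[X_i,X_k]]$ are pure rotations, with vectors

$$B=\partial_k\mathcal A_i-\partial_i\mathcal A_k+\mathcal A_i\times\mathcal A_k,\qquad B'=\partial_iB-\mathcal A_i\times B.$$

Suppose $B\times B'\ne0$ at $q^\circ$. Then these two fields and their bracket span all rotations. By the Chow–Rashevskii theorem, the rotations produced by joint loops at $q^\circ$ contain a neighborhood of the identity. They form a group, which must be $\mathbf{SO}(3)$. This gives the steering property.

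The vector $B\times B'$ is rational in the masses and the first and second moments of the bodies. It therefore suffices to find one parameter value at which it is defined and nonzero.

Take a base with inertia $I_0$, and a massless arm carrying a point mass $\mu$ on its last link. Let $\mathbf y$ be the position of that mass relative to the center of mass of the base. Then $\mathcal A_a=\mu I_0^{-1}(\mathbf y\times\partial_a\mathbf y)+O(\mu^2)$.

Put $N=\partial_i\mathbf y\times\partial_k\mathbf y$. Joint $i$ rotates both factors, so $\partial_iN=\mathbf w_i\times N$. Hence

$$B=-2\mu I_0^{-1}N+O(\mu^2),\qquad B'=-2\mu I_0^{-1}(\mathbf w_i\times N)+O(\mu^2).$$

For large $\mathbf y$, we have $N=\det(\mathbf w_i,\mathbf w_k,\mathbf y)\,\mathbf y+O(|\mathbf y|)$. Choose $\mathbf y$ large in a direction outside the span of the two axes. Then $N$ is not parallel to $\mathbf w_i$, so $B\times B'\neq0$ for small $\mu$.

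Finally, the requirement that $I(q^\circ)$ be a multiple of the identity is also a proper algebraic condition. ∎

## Appendix B. Proofs of Lemmas 2 and 3

**Lemma 2.** Since $r=\ell^2/u$, the radius is bounded below. Expand (1) in $\varepsilon$. The terms linear in $\mathbf y$ vanish because $\int\mathbf y\,dm=0$. Since $\Phi_j$ is harmonic, the second moment enters only through $Q$.

For $j=0$, the quadrupole potential is $-\frac32\varepsilon^2r^{-5}\,\mathbf r\cdot Q\mathbf r$. Its force is $\varepsilon^2\mathbf f$ and its torque on the body is $-\varepsilon^2\mathbf r\times\mathbf f$. The Taylor remainders and the terms containing $j$ give the errors in (4).

Under a perturbing acceleration $(a_r,a_t,a_n)$, differentiating the definition of $\mathbf e$ gives

$$\dot{\mathbf e}=2\ell a_t\,\hat r-(\ell a_r+r\dot ra_t)\,\hat t-r\dot ra_n\,\hat n.$$

Substituting $r=\ell^2/u$, $\dot r=w/\ell$ and $dt=r^2d\theta/\ell$ yields (5). ∎

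**Lemma 3.** Convexity is clear, and compactness follows from weak compactness of the set of controls. The dependence on $x$ is Lipschitz because (3) is polynomial in $x$.

By (2), the support function of $\mathcal W(x)$ in the direction $(p,\boldsymbol\lambda)$ is

$$h(p,\boldsymbol\lambda)=\int_0^{2\pi}\sigma\Big(\alpha,\sqrt{\beta^2+9u^2(\boldsymbol\lambda\cdot\hat t)^2}\Big)d\varphi,$$

where $\alpha,\beta$ are the two arguments in (6) with $\lambda=\boldsymbol\lambda\cdot\hat z$.

Suppose $h=0$. Since $u>0$ almost everywhere, $\alpha\equiv0$ forces $p=0$. Then $\beta\equiv0$ and $\boldsymbol\lambda\cdot\hat t\equiv0$ force $\boldsymbol\lambda=0$. By compactness, $h\ge\rho|(p,\boldsymbol\lambda)|$ uniformly on $|x|\le1$. This gives the ball.

Because the origin is interior, convex duality gives

$$\max\{p\cdot\xi:(\xi,0)\in\mathcal W(x)\}=\min_{\boldsymbol\lambda}h(p,\boldsymbol\lambda).$$

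The function $\sigma$ is even in its second argument and increases with its modulus. We may thus take $\boldsymbol\lambda$ parallel to $\hat z$, which proves (6).

The outward radial choice of $p$ gives (7). The substitution $(f,\lambda)\mapsto(-f,-\lambda)$ shows that the inward choice gives the same value. The minimizers are uniformly bounded, so $c$ is continuous, and $c\ge\rho/P>0$. ∎

## Appendix C. Proofs of Lemmas 4 and 5

**Lemma 4.** *One time step.* Fix a small $\delta>0$ and a finite $\delta$-net of $\mathbf{SO}(3)\times\mathcal M$. By Assumption 1, choose a zero-spin path between each ordered pair of net points.

From an arbitrary configuration, first move the joints along a short segment to those of a nearby net point. Then follow the chosen paths. The zero-spin equation is left-invariant, so the initial attitude error $O(\delta)$ is carried along without growth.

For nonzero spin, write $R=UR_0$, where $R_0$ solves the zero-spin equation and $U=\mathrm{Id}$ at the start of the step. By (1),

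$$\dot UU^T=(RI^{-1}R^T\mathbf s)^\sim.$$

Thus $U=\mathrm{Id}+O(S\delta)$ over a time $\delta$, regardless of the joint speed.

By Carathéodory's theorem, any $\bar Q\in K$ is a convex combination of six values $Q(R,q)$. Visit net points close to these six configurations. Spend a total time $\delta^2$ on the transfers, and divide the remaining time $\delta-\delta^2$ according to the weights. This gives a rest-to-rest motion of duration $\delta$ with

$$\Big|\delta^{-1}\int Q\,dt-\bar Q\Big|\le C\delta,\tag{12}$$

where $C$ depends only on the manipulator and $S$. Apart from the short segments, only finitely many paths occur. Parametrize them smoothly, stopping at all corners. The rate bound then depends only on $\delta$.

*Concatenation.* Extend $Q^*$ by zero, and let $Q^\delta$ be its moving average over windows of width $\sqrt\delta$. Then $Q^\delta\in K$, its Lipschitz constant is $O(\delta^{-1/2})$, and its primitive differs from that of $Q^*$ by $O(\sqrt\delta)$.

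Divide time into steps of length $\delta$. In each step, apply (12) with $\bar Q$ equal to the value of $Q^\delta$ at the start of the step. During a step, $Q^\delta$ changes by $O(\sqrt\delta)$ and $\dot\theta$ changes by a factor $1+O(\delta)$. Hence $\int(Q-Q^\delta)\,d\theta$ over the step is $O(\sqrt\delta)$ times the angle swept.

The incomplete steps at the two ends of a subinterval contribute $O(\delta)$. This also covers a step begun under the previous interval's command. The total error is $O(\sqrt\delta)$, which is at most $\eta$ for small $\delta$. ∎

**Lemma 5.** By (5), $\mathbf e$ changes by $O(\varepsilon^2)$ during a revolution. Likewise $\mathbf s$ changes by at most a constant $C_0$, whatever the joints do.

We have $\mathbf L=\hat z+o(1)$ and $d\hat r/d\theta=\hat n\times\hat r$. The moving frame is therefore within $o(1)$ of a planar frame turning uniformly in $\theta$. Integrating (5) and $dt=\ell^3u^{-2}d\theta$ proves part 1.

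For part 2, the spin stays below $S+C_0$. The quantities $\dot\theta$ and $\ddot\theta/\dot\theta=\dot\ell/\ell-2\dot r/r$ are bounded. Apply Lemma 4 to a control that represents the desired element of $\mathcal W(x)$. The kernels in (5) are uniformly Lipschitz in $\theta$, so integration by parts turns the estimate of Lemma 4 into the claimed one. ∎

## Appendix D. Proofs of Theorem 1 and Corollary 1

**Theorem 1, part 1.** Fix a slow-time interval $[0,T]$ and a small $\eta>0$. Crossing the annulus $1-2\eta\le|x|\le1-\eta$ takes at least a constant times $\eta\varepsilon^{-2}$ revolutions. Each lasts at least a constant times $\eta^{-3/2}$. The crossing thus takes slow time at least a constant times $\eta^{-1/2}$, which exceeds $T$ for small $\eta$.

So $x$ stays in a compact subset of the open disc. By (5), the slow-time curves are uniformly Lipschitz, and the Arzelà–Ascoli theorem applies.

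Let $y$ be a limit, differentiable at $\tau$, and fix a small $h>0$. The slow interval $[\tau,\tau+h]$ contains

$$N=\frac{h\,\varepsilon^{-2}}{P(|y(\tau)|)+O(h)+o(1)}$$

revolutions. By Lemma 5 and convexity, the mean of their increments is within $O(h)+o(1)$ of $\mathcal W(y(\tau))$. Its spin component is at most $2S_\varepsilon/N$, which tends to zero. Letting $\varepsilon\to0$ and then $h\to0$ gives

$$\big(P(|y(\tau)|)\,dy/d\tau,\ 0\big)\in\mathcal W(y(\tau)),$$

which is (8).

**Part 2.** Put $y_\varepsilon(t)=y((1-\gamma)\varepsilon^2t)$, continued as a constant after its endpoint. At the start $t_k$ of the $k$-th revolution, define

$$d_k=\Big(\frac{x(t_k)-y_\varepsilon(t_k)}{\varepsilon^2},\ \mathbf s(t_k)\Big),\qquad\xi_k=\frac{y_\varepsilon(t_k+P_k)-y_\varepsilon(t_k)}{\varepsilon^2},$$

where $P_k=P(|x(t_k)|)$. We show by induction that $|d_k|\le\max(|\mathbf s(0)|,\rho)$.

Given this bound at step $k$, (8) and Lemma 3 place $(\xi_k,0)$ within $o(1)$ of $(1-\gamma)\mathcal W(x(t_k))$. By convexity, every point within $\gamma\rho$ of the latter set lies in $\mathcal W(x(t_k))$.

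Let $\operatorname{sat}$ be the projection onto the ball of radius $\gamma\rho/2$. For small $\varepsilon$,

$$(\xi_k,0)-\operatorname{sat}(d_k)\in\mathcal W(x(t_k)).$$

Produce this increment by Lemma 5, with error at most $\gamma\rho/8$. Since $t_{k+1}-t_k=P_k+o(1)$, we obtain

$$|d_{k+1}|\le\max\{|d_k|-\gamma\rho/2,\ 0\}+\gamma\rho/4.\tag{13}$$

This closes the induction. Within a revolution, $x$ and $y_\varepsilon$ move by $O(\varepsilon^2)$ and $\mathbf s$ moves by at most $C_0$. We may therefore take $S_0=|\mathbf s(0)|+\rho+C_0$.

**Part 3.** The two bounds follow from parts 1 and 2. Every solution of (8) satisfies $\big|d|x|/d\tau\big|\le c(|x|)$ almost everywhere.

For equality, choose measurably a vector in $\mathcal V((e,0))$ with radial component $\pm c(e)$ and transverse component $v_\perp(e)$. In polar coordinates $(e,\omega)$, solve $de/d\tau=\pm c(e)$ and $d\omega/d\tau=v_\perp(e)/e$. Rotational symmetry makes this a solution of (8). It is Lipschitz, so it extends to an endpoint at the origin if there is one. ∎

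**Corollary 1.** Consider times $t=O(\varepsilon^{-1/2})$. The vectors $\mathbf L$ and $\mathbf e$ change by $O(\varepsilon^{3/2})$, so only the phase can cause a displacement of order $\varepsilon$.

Let $E=(e^2-1)/(2\ell^2)$ be the Keplerian energy. Let $a=(1-e_0^2)^{-1}$ and $n=a^{-3/2}$. Since $0<e_0<1$, the mean anomaly $M$ is a smooth function of the state, and $\dot M=(-2E)^{3/2}+O(\varepsilon^2)$. Thus

$$M-M_K=-3an\int_0^t(E-E_0)\,dt+o(\varepsilon),$$

and

$$|\mathbf r-\mathbf r_K|=3a\,|\dot{\mathbf r}_K|\,\Big|\int_0^t(E-E_0)\,dt\Big|+o(\varepsilon).$$

Because $\ell=1+O(\varepsilon^2S_\varepsilon)$, we have $E-E_0=x_0\cdot(x-x_0)+o(\varepsilon^{3/2})$.

Take $p=\pm x_0/e_0$ and the corresponding minimizer $\lambda$ in (6). By Lemma 5, each revolution satisfies

$$p\cdot(x'-x)/\varepsilon^2+\lambda\,\hat z\cdot(\mathbf s'-\mathbf s)\le P(e_0)c(e_0)+o(1).$$

The spin terms telescope to $o(\varepsilon^{-1/2})$. Hence $|E-E_0|\le e_0c(e_0)\varepsilon^2t+o(\varepsilon^{3/2})$. Using $a\max|\dot{\mathbf r}_K|=1/(1-e_0)$ gives

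$$|\mathbf r-\mathbf r_K|\le\frac{3e_0c(e_0)}{2(1-e_0)}\,\varepsilon^2t^2+o(\varepsilon).$$

Now apply Theorem 1(2) to a solution with radial speed $c$. It attains this bound, up to the factor $1-\gamma$, at each periapsis passage of $\mathbf r_K$. These passages are $O(1)$ apart and $\gamma$ is arbitrary. ∎

## Appendix E. Proof of Theorem 2

For $\frac12\le e\le2$, let $f$ be the continuously unwrapped true anomaly. Then $u=1+e\cos f$, $w=e\sin f$ and $df/d\theta=1+O(\varepsilon^2)$. Put

$$D=\frac{1-e^2}{2\varepsilon^2}.$$

Taking the scalar product of (5) with $\mathbf e$ gives

$$-\frac{dD}{df}=-\tfrac92u^2wQ_{rr}+3u(u^2-1+e^2)Q_{rt}+o(1).\tag{14}$$

In particular, $|dD/df|\le C$. When $e=1+o(1)$, the maximum over $K$ of the right side is, up to $o(1)$, the nonnegative integrand in (9).

We also have $dt/df=(1+o(1))(1+e\cos f)^{-2}$. Fix $\eta\in(0,1)$. An *apoapsis arc* is an interval of $f$ of radius $\eta$ about an odd multiple of $\pi$. Outside these arcs, $dt/df\le C_\eta$ as long as $e\le1+O(\varepsilon^2)$. On an arc, $\cos f<0$, so $(1+e\cos f)^{-2}$ increases with $e$.

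For constant $e<1$, the integral of $(1+e\cos f)^{-2}$ over a full turn is $P(e)$. Comparison therefore gives two bounds on the time $t_{\rm arc}$ spent on an arc:

$$\begin{aligned}
0<D\le D_+\ &\Longrightarrow\ t_{\rm arc}\ge(1-o(1))\,2\pi(2\varepsilon^2D_+)^{-3/2}-C_\eta,\\
D\ge D_->0\ &\Longrightarrow\ t_{\rm arc}\le(1+o(1))\,2\pi(2\varepsilon^2D_-)^{-3/2}.
\end{aligned}\tag{15}$$

**Lower bound.** Assume that escape occurs, at anomaly $f_*$. It takes at least a constant times $\varepsilon^{-2}$ revolutions. Fix an integer $m$, and number the last $m$ completed apoapsis arcs backward by $k=1,\dots,m$.

On the $k$-th arc, $f_*-f\le2\pi k+2\eta$. Also $e=1+O(\varepsilon^2)$ from that arc until escape. Integrating (14) back from $D(f_*)=0$ gives

$$D\le k\kappa+C\eta+o(1)$$

on this arc. By (15),

$$\liminf_{\varepsilon\to0}\varepsilon^3t_{\rm esc}\ge2\pi\sum_{k=1}^m\big(2(k\kappa+C\eta)\big)^{-3/2}.$$

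Let $\eta\to0$ and then $m\to\infty$.

**Upper bound.** Decrease $\rho$ so that $\rho\le\kappa$. Fix $\kappa'\in(\kappa/2,\kappa)$ and a large integer $m$. Then fix $\eta$ small compared with $\rho$ and $\kappa-\kappa'$. All commands below are realized by Lemmas 4 and 5 with accuracy $\eta$.

The spin will be left unregulated for at most $m+1$ revolutions. Its bound therefore depends on $m$, but not on $\eta$ or $\varepsilon$. The rate bound is then independent of $\varepsilon$.

*Stage 1.* By Theorem 1, reach $e\ge4/5$ in time $O(\varepsilon^{-2})$, and wait for an apoapsis. From now on, revolutions run from apoapsis to apoapsis. While $D\ge m\kappa'+\rho$ at an apoapsis, command

$$\Big(\frac{\rho\,x}{2|x|},\ -\operatorname{sat}(\mathbf s)\Big)\in\mathcal W(x),$$

where $\operatorname{sat}$ now has radius $\rho/2$.

The spin stays bounded, as in (13). Each revolution lowers $D$ by an amount in $[\rho/4,\rho]$. For large $m$, we have $D>0$ throughout, so each revolution is completed. The stage ends after $O(\varepsilon^{-2})$ revolutions with $m\kappa'\le D<m\kappa'+\rho$.

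*Stage 2.* Now $e=1+O(\varepsilon^2)$. Let $Q^\circ(f)\in K$ attain the integrand in (9). For $0\le\mu\le1$, the command $\mu Q^\circ$ belongs to $K$ and lowers $D$ by $\mu\kappa+O(\eta)$ in one revolution. During that revolution, $D$ stays within $O(\eta)$ of a nonincreasing function.

Choose $\mu$ from the current value of $D$, so that the next $m$ apoapses have

$$D=k\kappa'+O(\eta),\qquad k=m,m-1,\dots,1.$$

The required values of $\mu$ lie in $[0,1]$, the errors do not accumulate, and $D$ remains positive.

*Stage 3.* From the last of these apoapses, at anomaly $f_1$, command $Q^\circ$ until $f=f_1+2\pi-\eta$. At that point,

$$D\le\kappa'-\kappa+O(\eta)<-(\kappa-\kappa')/2.$$

Finish the current time step and lock the joints. While $e>1$, the anomaly cannot reach $f_1+2\pi$, because $u=\ell^2/r>0$. So $D$ changes by only $O(\eta)$ more, and remains negative forever.

Consequently $\theta$ is bounded and $\int r^{-2}dt<\infty$. Since $\dot r$ is bounded, $r\to\infty$.

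*Elapsed time.* The parts outside the apoapsis arcs take time $O(\varepsilon^{-2})$. Number the apoapses of Stage 1 backward by $l=0,1,\dots$. On the $l$-th arc, $D\ge m\kappa'+l\rho/4-C\eta$. By (15), these arcs take time at most $Cm^{-1/2}\varepsilon^{-3}$ in total. Adding the arcs of Stage 2 gives

$$\limsup_{\varepsilon\to0}\varepsilon^3t_{\rm esc}\le2\pi\sum_{k=1}^m\big(2(k\kappa'-C\eta)\big)^{-3/2}+Cm^{-1/2}.$$

This is less than $T_{\rm esc}+\gamma$ for $\kappa'$ close to $\kappa$, large $m$ and small $\eta$. ∎

## Appendix F. Proofs of Lemma 6 and Theorem 3

**Lemma 6.** For $j=0$, we have $G=\ell(1-|x|^2)^{-1/2}$, and $H/\ell$ is the cosine of the inclination. So $(G,H,x)$ are coordinates, and they remain so for small $j$. The return map is smooth in $j$ and is the identity at $j=0$. This gives the estimate on its derivative.

Follow the flow to the descending node, and then reflect in the equatorial plane. The resulting map preserves $G$ and $H$, and its square is the return map. For $j=0$ it is $x\mapsto-x$. The implicit function theorem gives a smooth fixed point $x_*$ that vanishes at $j=0$.

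The oblateness torque on the orbit is $-3jzr^{-5}\,\mathbf r\times\hat z$. Averaging it over a circular Keplerian orbit gives the mean precession

$$\frac{d\hat n}{dt}=-\tfrac32jG^{-7}\cos i\ \hat z\times\hat n.\tag{16}$$

Multiplying by the period $2\pi G^3$ gives $\varpi$. For eccentricity $e$, the error per revolution is $O(j(j+e))$. ∎

**Theorem 3.** The constants in $O(\cdot)$ below do not depend on $j$ or $\varepsilon$, and we take $\varepsilon\le j$. Conservation gives $H=H_0+O(\varepsilon^2/j)$. Since $H_0\ne0$, this also bounds $r$ away from zero.

Suppose that $G$ is in or near $[G_0,G_1]$ and that $e+j\le\vartheta$, with $\vartheta$ small. Then

$$r=G^2+O(\vartheta),\qquad \dot{\mathbf r}=G^{-3}\,\hat n\times\mathbf r+O(\vartheta),$$

and the inclination is $i(G)+O(\vartheta)$. The point-mass energy $-1/(2G^2)$ is changed only by the extended-body force. By (4),

$$\varepsilon^{-2}\dot G=G^3\,\dot{\mathbf r}\cdot\mathbf f+O(\vartheta)=-\hat n\cdot\dot{\mathbf s}+O(\vartheta).\tag{17}$$

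**Part 1.** Take $\vartheta=e_{\max}+j$, and divide $[G_0,G_1]$ into intervals $[\bar G,\bar G+h]$. For each one, consider the time interval that ends when $G$ first equals $\bar G+h$ and starts at the last earlier time when $G=\bar G$. These time intervals do not overlap. Let $t$ be the duration of one of them, and put $i=i(\bar G)$.

*Torque limit.* Let $\lambda$ minimize (10). These minimizers are uniformly bounded. Measure $\theta$ from the node in each revolution, so that $\hat z\cdot\hat t=\sin i\cos\theta+O(h+\vartheta)$. By (4),

$$-(\hat n-\lambda\hat z)\cdot\dot{\mathbf s}=3\bar G^{-6}\big[(1-\lambda\cos i)Q_{rt}+\lambda\sin i\cos\theta\,Q_{rn}\big]+O(h+\vartheta).$$

By (2), the bracket is at most $\Delta/2$ times the square root in (10). The integral of $\lambda\,\hat z\cdot\dot{\mathbf s}$ is $O(1/j)$. Integrating (17) gives

$$h\varepsilon^{-2}\le\big[\tfrac32\Delta\bar G^{-6}g(i)+O(h+\vartheta)\big]t+O(1/j).$$

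*Spin limit.* Write

$$-\hat n\cdot\dot{\mathbf s}=-\frac{d}{dt}(\hat n\cdot\mathbf s)+\mathbf s\cdot\frac{d\hat n}{dt}.$$

We have $d\hat n/dt=O(j)$. During one revolution, $\mathbf s$ changes by $O(1)$, and by (16) $\hat n$ changes by $\varpi\,\hat z\times\hat n+O(j(h+\vartheta))$. Over a revolution, therefore,

$$\int\mathbf s\cdot d\hat n\le(\Sigma/j)\,|\varpi|\sin i+O(h+\vartheta).$$

Integrating (17) gives

$$h\varepsilon^{-2}\le\big[\tfrac32\Sigma\bar G^{-7}\sin i\,|\cos i|+O(h+\vartheta)\big]t+O(1/j).$$

Together, the two limits yield

$$\varepsilon^2t\ge\frac{h-O(\varepsilon^2/j)}{b(\bar G)+O(h+\vartheta)}.$$

The function $b$ is positive and continuous. Sum over the intervals. Choosing $h$, $e_{\max}$ and $j_0$ small, and then $\varepsilon$ small, proves part 1.

**Part 2.** *The optimal torque.* Regard $\mathcal W(0)$ as attached to the orbital frame at the node, and put $\hat m=\hat z\times\hat k$. Then $\hat n\cdot\hat m=-\sin i$. Let $\lambda$ minimize (10), and let $\hat p(\theta)$ be the unit vector along

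$$(1-\lambda\cos i)\,\hat t+\lambda\sin i\cos\theta\,\hat n.$$

It is defined for almost every $\theta$.

Take a shape with $I_3-I_1=\Delta$. Orient the eigenvectors of the largest and smallest eigenvalues of $Q$ along $\hat r+\hat p$ and $\hat r-\hat p$, respectively. Then $Q_{rr}$ is constant and

$$(Q_{rt},Q_{rn})=\tfrac\Delta2(\hat p\cdot\hat t,\ \hat p\cdot\hat n).$$

For this control at $x=0$, we have four facts.

- Since $Q_{rt}$ is $\pi$-periodic and $Q_{rr}$ is constant, $\int\mathcal FQ\,d\theta=0$.
- Since $Q_{rn}$ is even in $\theta$, $\int\mathcal TQ\,d\theta$ has no component along $\hat k$.
- Its component along $\hat z$ is proportional to the $\lambda$-derivative of the integral in (10). This derivative exists by dominated convergence and vanishes at the minimizer.
- By construction, $-(\hat n-\lambda\hat z)\cdot\int\mathcal TQ\,d\theta=3\pi\Delta g(i)$.

It follows that

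$$\Big(0,\ \frac{3\pi\Delta g(i)}{\sin i}\,\hat m\Big)\in\mathcal W(0).\tag{18}$$

*One revolution.* Start at an ascending node with $|x-x_*|\le\varepsilon^2$. Command an element $(\xi,\mathbf N)\in\mathcal W(0)$, and realize it by Lemma 4 with accuracy $j$ and spin bound $\Sigma/j$.

By (4) and variation of constants, the state at the next node differs from its point-mass return value by $\varepsilon^2$ times an integral that is linear in $Q$, plus $O(j\varepsilon^2)$. The kernel of this integral is smooth in $j$ and $x$, and at $j=0$, $x=0$ it is the one in (5).

Lemma 6 controls the point-mass return map. It also shows that $x_*$ changes by only $O(j\varepsilon^2)$. Together with (17), this gives

$$\begin{aligned}
\frac{x'-x_*'}{\varepsilon^2}&=\frac{x-x_*}{\varepsilon^2}+G^{-4}\xi+O(j),\\
\mathbf s'-\mathbf s&=G^{-3}\mathbf N+O(j),\\
\frac{G'-G}{\varepsilon^2}&=-\hat n\cdot(\mathbf s'-\mathbf s)+O(j),\\
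\hat k'&=\hat k+\varpi\,\hat m+O(j^2).
\end{aligned}\tag{19}$$

*Feedback.* Put $\gamma'=\gamma/4$ and

$$\psi(G)=(1-\gamma')\,\frac{2\pi G^3\,b(G)}{\sin i},\qquad \beta=\frac{\chi\,\psi(G)}{\varpi}.$$

The ramp $\chi\in[0,1]$ changes by at most $j^2$ per revolution. It rises from $0$ to $1$ at the start, and falls back to $0$ once $G_1$ is reached. Each ramp takes $O(j^{-2})$ revolutions.

By (11), $|\beta|\le(1-\gamma')\Sigma/j$. For fixed $j$ and small $\varepsilon$, uniform continuity of $\psi/\varpi$ gives $\beta'-\beta=O(j)$. Hence

$$\beta'\hat k'-\beta\hat k=\chi\psi\,\hat m+O(j).\tag{20}$$

At each node, define the error

$$d=\Big(\frac{x-x_*}{\varepsilon^2},\ \mathbf s-\beta\hat k\Big),$$

which is initially zero. Choose the command by

$$(G^{-4}\xi,\ G^{-3}\mathbf N)=(0,\ \chi\psi\,\hat m)-d.$$

By (11) and (18), $(0,G^3\chi\psi\,\hat m)\in(1-\gamma')\mathcal W(0)$, up to an error $O(j)$ from the inclination. There is thus a margin $\gamma'\rho$, and the command is feasible whenever $d=O(j)$ and $j$ is small.

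Equations (19) and (20) give $|d'|\le C_2j$ whenever the command is feasible and $|d|\le1$. The constant $C_2$ does not depend on $d$. By induction, $|d|\le C_2j$ at every node.

It follows that $e=O(j)$ throughout. Also

$$|\mathbf s|\le(1-\gamma')\Sigma/j+O(1)\le\Sigma/j$$

for small $j$, which justifies the spin bound used in Lemma 4.

While $\chi=1$, each revolution raises $G$ by $\varepsilon^2(\psi\sin i+O(j))$ and lasts $2\pi G^3+O(j)$. The mean rate is therefore

$$\varepsilon^2\big[(1-\gamma')b(G)+O(j)\big].$$

The two ramps add time $O(j^{-2})$ and change $G$ by $O(\varepsilon^2/j^2)$. For small $j$, and then small $\varepsilon$, the total time is at most $(1+\gamma)T_J\varepsilon^{-2}$.

At the final node $\beta=0$, so $\mathbf s=O(j)$ and $x-x_*=O(j\varepsilon^2)$. Conservation gives $H=H_0+O(j\varepsilon^2)$. This proves part 2. ∎
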